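# Minimizing convex ordered medians in variable dimension: almost linear time for weights on few scales

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider minimizing an ordered weighted sum, with nonincreasing nonnegative weights, of $n$ functions on $\mathbb R^d$ over a polytope given by $p$ inequalities. Each function is a sum of maxima with at most $s$ affine pieces in total. Let $\sigma$ be the least number of intervals $[t,nt]$ that cover the positive gaps between consecutive weights. Then $\sigma\le n$, and $\sigma=O(1)$ if the weights are polynomially bounded integers or take a constant number of values. For every fixed $\varepsilon>0$ we find an exact minimizer in expected $(ds)^{O(1/\varepsilon)}(\sigma n+p)^{1+\varepsilon}$ real arithmetic operations. The algorithm calls strongly polynomial linear programming, as a black box, on small programs. In particular, for bounded $\sigma$ the weighted rectilinear ordered median problem is solvable in time almost linear in $n$ and polynomial in $d$, independently of the coordinates and demand weights.

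*Keywords:* Algorithms; Computational geometry; Ordered median; Location; Rectilinear; Parametric search

## 1. Introduction

Given functions $g_1,\dots,g_n$ on $\mathbb R^d$ and weights $\lambda_1\ge\dots\ge\lambda_n\ge0$, the convex ordered median problem is to minimize the weighted sum in which $\lambda_k$ multiplies the $k$th largest function value. Ogryczak and Tamir [13] used Zemel's algorithm [15] to solve the linear and rectilinear cases in linear time when both $d$ and the number of distinct weights are fixed. For general weights, Kalcsics et al. [11] obtained an $O(n\log^{2d}n)$ bound in the rectilinear case from the search of Cohen and Megiddo [6]. The paper [13] ends with the rectilinear problem in variable dimension. It gives a linear program with $\Theta(n^2+nd)$ variables, which is solvable in strongly polynomial time by [14] when all demand weights are equal.

Sorting networks give smaller formulations [9], and linear programming has recently been shown to be strongly polynomial (see [16]). This yields a polynomial bound of high degree in $n$. Cutting plane methods need only a sort per iteration, but their iteration counts depend on the bit length or on a condition number [3,8,10]. Multidimensional search avoids this dependence, but is exponential in $d$ even for separable objectives [7].

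We obtain a bound that is almost linear in $\sigma n$, polynomial in $d$, and independent of the coefficients of the functions. Here $\sigma$ counts the orders of magnitude among the gaps of $\lambda$. For example, $\sigma=1$ for the $k$-centrum, and also for $\lambda=(n,\dots,1)$, where all weights are distinct. For constant $d$ our bound does not improve on [11].

As in Tardos' method [14], a nearly optimal point is used to settle comparisons. To settle many at once, we merge functions that are close to each other and recurse on the resulting smaller instance. The smaller instance only approximates the original one, so its answers cannot be used directly. It does supply the critical values for a parametric search [12] on the unknown optimal value. We also use Clarkson's reweighting [4], approximate centerpoints [5], barycentric spanners [2], and peeling in the manner of [1].

Section 2 presents the algorithm and its application to location. Section 3 lists related problems and the remaining restrictions.

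## 2. A reduction to small linear programs

For $y\in\mathbb R^n$ let $\theta_k(y)$ be the $k$th largest component and $\Theta_k(y)$ the sum of the $k$ largest. Put $\lambda_{n+1}=0$, $\mu_k=\lambda_k-\lambda_{k+1}$ and
$$\Lambda(y)=\sum_k\lambda_k\theta_k(y)=\sum_k\mu_k\Theta_k(y).$$
A *criterion* is a function $\sum_j\max_l a_{jl}(x)$ with at most $s$ affine *pieces* $a_{jl}$. We assume $n\ge2$, $\lambda\neq0$ and, increasing $s$ if necessary, $s\ge2d+3$. Let $\sigma$ be the least number of intervals $[t,nt]$ covering the positive $\mu_k$, and let $n_0=\sigma n+p$. Logarithms are binary.

A quantity is *small* if it is at most $(ds\log n_0)^{O(1)}$, with an absolute exponent. We count arithmetic operations, square roots, comparisons and random draws on real numbers. We also count the solution of a linear program of small size as one operation. By strongly polynomial linear programming [16], this last convention changes the bounds by only a small factor.

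**Theorem 1.** *Let $g_1,\dots,g_n$ be criteria, $c$ an affine function, $\lambda_1\ge\dots\ge\lambda_n\ge0$, and $Q$ a nonempty polytope given by $p$ inequalities. For every integer $L$ with $1\le L\le\log n_0$, a Las Vegas algorithm finds a minimizer of $c(x)+\Lambda(g_1(x),\dots,g_n(x))$ over $Q$ in expected*
$$(ds\log n_0)^{O(L)}\,n_0^{1+1/L}$$
*operations.*

Taking $L=\lceil2/\varepsilon\rceil$ gives the bound in the abstract. If $ds=n_0^{o(1)}$, a suitable $L$ gives $n_0^{1+o(1)}$.

The recursion needs a larger class of objectives. A *term* is an ordered weighted sum of criteria, each occurring in one or more identical *copies*. Its weights are nonincreasing and nonnegative, and every positive gap $\mu_k$, including the last weight if positive, is at least 1. A rank $k$ with $\mu_k>0$ is a *level*. An *instance* $F$ is an affine function plus a sum of terms.

From now on $n$ denotes the *size* of the instance at hand: its number of criteria, summed over the terms and not counting copies. The number $M\ge1$ bounds the sum of all its weights. Instances are minimized over a polytope $X$ with a small number of inequalities, and $F^*=\min_XF$.

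Weights are accessed through their prefix sums. Each new weight sequence will either be two-valued, or arise from an older one by restricting to an interval of ranks and subtracting a constant from an initial part. Thus a prefix sum costs $O(L)$ operations, and the nearest level is found by binary search.

A *pass* is a computation whose expected cost is $n$ times a small factor. All accuracy and magnitude parameters below have logarithms of small absolute value. We fix $q=\lceil c_0d^5\log(n_0s)\rceil$, where $c_0$ is a sufficiently large constant.

### 2.1. Three tools

**Lemma 1.** *Let $t$ affine functions be given.*

*(a) In $O(td^2)$ operations we can select a* basis *of at most $d+1$ of them, such that each given function is a combination of the basis with coefficients of total absolute value at most $2^{d+1}$.*

*(b) With a small cost per function we can successively remove* layers *of at most $d+1$ functions. At every point, the largest absolute value in a layer is at least $1/\Gamma$ times that of any function still remaining, where $\Gamma=2^{(d+1)(\lceil\log t\rceil+1)}$.*

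**Proof.** For (a), use Gaussian elimination with partial pivoting. The multipliers have absolute value at most 1, so the $l$th reduced pivot has coefficient sum at most $2^{l-1}$. For (b), store at each node of a balanced binary tree a basis of the union of its children's bases. Remove the basis at the root and update the affected paths. □

For a set $S$ of affine functions, let $E_S$ be the maximum of $0$ and the functions $\pm e$, with $e$ in a basis of $S$. This is a criterion, and $|\ell|\le2^{d+1}E_S$ for all $\ell\in S$.

**Lemma 2.** *Let convex sets $Z_{ij}\subset\mathbb R^{d+1}$ be indexed by the pairs in several families $U_f\times V_f$. Let the lists $U_f,V_f$ have total length $t\le(n_0s)^{O(1)}$. Assume the following.*

*(i) For any point $w$ we can compute, at small cost per list entry, four pairs of vectors $(u,v)$ for each family, such that $w\notin Z_{ij}$ exactly when $u_i+v_j>0$ for one of the four. Entries may be $-\infty$.*

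*(ii) As $w$ varies, at most $(n_0s)^{O(d)}$ different sets $\{(i,j):w\notin Z_{ij}\}$ occur.*

*(iii) An oracle returns a point common to any $q$ of the sets.*

*Then a convex combination of oracle answers lying in all the sets can be found with an expected small number of oracle calls and an expected small cost per list entry.*

**Proof.** By [5], there is $\beta=\Omega(1/d^2)$ such that a $\beta$-centerpoint of $T$ points can be found with probability at least $1/2$, in time polynomial in $d$ and $T$. The algorithm returns a convex combination of the points. Every closed halfspace containing a $\beta$-centerpoint contains at least $\beta T$ of the points. Put $\pi=(\beta/100)^2$.

Give every list entry weight 1. The weight of a pair is the product of its two weights, and $\Omega$ is the total weight of all pairs. In each round, draw $q$ pairs independently in proportion to their weights and obtain a point $w$ from the oracle. By (ii) and a union bound, with probability at least $1/2$ the pairs with $w\notin Z_{ij}$ have weight at most $\pi\Omega$. Let $\pi_f$ be their fraction of the weight of family $f$.

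For each of the four pairs $(u,v)$, compute by sorting the weighted fraction $\pi'\le\pi_f$ of pairs with $u_i+v_j>0$. Let $\xi$ be the least entry of $u$ such that the $i$ with $u_i>\xi$ carry at most a fraction $\sqrt{\pi'}$ of the weight of $U_f$. Mark these $i$, and mark all $j$ with $\xi+v_j>0$. Every pair with $u_i+v_j>0$ then has a marked member. The $i$ with $u_i\ge\xi$ carry a positive fraction that is at least $\sqrt{\pi'}$. Hence the marked $j$ carry a fraction at most $\sqrt{\pi'}$.

Doubling all marked weights multiplies the weight of the family by at most $(1+4\sqrt{\pi_f})^2\le1+24\sqrt{\pi_f}$. By concavity, with probability at least $1/2$ it multiplies $\Omega$ by at most $1+24\sqrt\pi$. We keep the round only if this bound holds.

Stop after $T>(4/\beta)\log t$ rounds have been kept. If a set misses $r$ of the $T$ points, then $2^r\le t^2(1+24\sqrt\pi)^T$, so $r<\beta T$. A $\beta$-centerpoint therefore lies in every set. We check the output of [5] using (i), and repeat that computation if necessary. □

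**Lemma 3.** *Let $Y$ be a nonempty polytope and $\varphi$ a convex function, both described by small linear programs. Let $v$ be an affine map into $\mathbb R^r$, with $r$ small. Let $\psi$ be convex, positively homogeneous and $P$-Lipschitz in the maximum norm $\|\cdot\|$. For $\eta>0$, a small number of operations and of evaluations of $\psi$ and its subgradients give $y\in Y$ and $C$ with*
$$\varphi(y)+\psi(v(y))\le C\le\min_Y\big(\varphi+\psi(v)+\eta\|v\|\big).$$

**Proof.** Put $\delta=\eta/3$. Run the ellipsoid method [10] in $\mathbb R^r$, starting from a ball containing $\{\pi:\|\pi\|\le P+\delta\}$. A center outside this cube is cut off by a facet of the cube. At any other center $\pi$, use an inner ellipsoid run to minimize $\psi(w)-\pi w$ over $\|w\|\le1$ to within $\delta$.

If the resulting $w$ has $\pi w>\psi(w)+\delta$, record it and keep the halfspace $\{\pi':\pi'w\le\pi w\}$. Otherwise $\pi w'\le\psi(w')+2\delta\|w'\|$ for all $w'$. In that case compute
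$$C_\pi=\min_Y\big(\varphi+\pi v+\delta\|v\|\big)$$
and a minimizer $y_\pi$. The number $C_\pi$ satisfies the required upper bound. If $v(y_\pi)=0$ we are done. Otherwise keep $\{\pi':\pi'v(y_\pi)\ge\pi v(y_\pi)\}$.

Stop when the volume is less than that of an $l_1$ ball of radius $\delta$. Let $S$ consist of all $z$ with $\|z\|\le P$ and $zw\le\psi(w)$ for every recorded $w$. It contains $\partial\psi(0)$. Only cuts of the last kind can remove a point within $l_1$ distance $\delta$ of $S$, so such cuts have occurred. Put $C=\max C_\pi$.

If some $z\in S$ had $\varphi(y_\pi)+zv(y_\pi)>C$ for all $y_\pi$, the $l_1$ ball of radius $\delta$ around $z$ would survive every cut. Hence no such $z$ exists. By linear programming duality we can compute a convex combination $y$ of the $y_\pi$ with $\varphi(y)+\max_{z\in S}zv(y)\le C$. □

### 2.2. Fixing comparisons

A *state* $A$ of an instance specifies an ordered partition of the criteria of each term into *blocks*. It also specifies a nonempty set of *retained* pieces in each maximum. Let $g^A\le g$ be the criterion restricted to its retained pieces, and let $\hat g$ be the sum of the first retained pieces of its maxima.

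The blocks of a term occupy consecutive intervals of ranks. Let $F_A$ be the instance obtained by evaluating each block separately, with the criteria $g^A$ and the weights of its interval. The *trivial* state has one block per term and retains all pieces.

The *forms* of $A$ are the following affine functions:

- the differences of two retained pieces of one maximum;
- the differences $\hat g_i-\hat g_j$ of consecutive criteria of a block, taken in index order.

We write $E_A$ for $E_S$ when $S$ is the set of all forms.

A *selection* $\omega$ assigns the weights of each term bijectively to its copies, and chooses one piece from each maximum of each copy. It defines an affine function $f_\omega$, and $F=\max_\omega f_\omega$. A selection *agrees* with $A$ if its weights do not increase from one block to the next, and its copies of positive weight use only retained pieces. Then $F_A$ is the maximum of $f_\omega$ over the agreeing selections, so $F_A\le F$.

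By the minimax theorem there is a probability distribution $\nu$ on selections with $\sum_\omega\nu_\omega f_\omega\ge F^*$ on $X$. We fix one, for the analysis only. Call $A$ *valid* if the selections that disagree with it have probability at most $\epsilon=1/(4qM^2)$. A valid state satisfies
$$F^*\le F_A+\epsilon(F-F_A)\quad\text{on }X.\tag{1}$$

To *refine $A$ at $(y,\delta)$*, where $y\in X$ and $\delta>0$, first delete every piece whose value at $y$ is more than $\delta$ below the largest retained piece of its maximum. Then sort each block by decreasing $g^A(y)$, and split it wherever consecutive values differ by more than $\delta$. Put $\gamma=n+2s+1$.

**Lemma 4.** *Refinement at $(y,\delta)$ has the following properties.*

*(a) It increases the probability of disagreement by at most $(F(y)-F^*)/\delta$.*

*(b) Two pieces of one maximum that differ at $y$ by more than $\delta$ are not both retained afterwards.*

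*(c) If $|\hat g_i(y)-\hat g_j(y)|\ge\gamma\delta$ for two criteria of a block, then one of them loses a piece or they are separated.*

**Proof.** Let $\omega$ agree with the old state but not with the new one. It may give weight at least 1 to a newly deleted piece. Otherwise it gives two newly separated copies their weights in the wrong order, and exchanging these weights gains more than $\delta$. In both cases $f_\omega(y)\le F_A(y)-\delta\le F(y)-\delta$. Averaging $F(y)-f_\omega(y)\ge0$ over $\nu$ proves (a).

Part (b) is immediate. For (c), a criterion that loses no piece has $|g^A(y)-\hat g(y)|\le s\delta$. If neither loses a piece, their values differ by more than $n\delta$, so some gap between them exceeds $\delta$. □

A valid state may still have $\min_XF_A<F^*$. We therefore need to reopen a few of its comparisons.

Fix a term and a level $k$. Let $I_k$ be the set of copies in blocks ending at rank $k$ or earlier. Let $B_k$ be the block containing both ranks $k$ and $k+1$, if there is one. The contribution of level $k$ to $F_A$ is $\mu_k$ times the largest sum of values $g^A$ over $k$-element sets that contain $I_k$ and lie in $I_k\cup B_k$. Define two lists.

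- $U_k$ holds the criteria of each block for which $k$ is the first level at or after the block's last rank.
- $V_k$ holds the criteria of each block for which $k$ is the last level before the block's first rank. If $k$ is the last level of the term, $V_k$ also holds the criteria of $B_k$.

Add a dummy entry to each list, and ignore levels having only dummy entries. The lists have total length $O(n)$.

A *repair* $a=(i,j)\in U_k\times V_k$ releases one copy of $i$ and one copy of $j$, at level $k$ only. A released copy may be taken or omitted regardless of its block, and is evaluated by $g$ instead of $g^A$. A dummy releases nothing. Let $F_a$ be the resulting function. Clearly $F_A\le F_a\le F$. Put
$$D_a=F_a-F_A,\qquad\Delta=\max_aD_a.$$
We need two descriptions of $F_a$.

First, $F_a$ is an instance of size at most $2n+2$ with the same total weight as $F$. It is obtained from $F_A$ as follows.

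- Remove the gap $\mu_k$ from the weights of $B_k$. Add a term with this single gap on the released copies and the unreleased copies of $B_k$.
- Subtract $\lambda_k$ from the weights of the block of $i$. Give each criterion of that block a separate term with constant weight $\lambda_k$, lowering one weight of $i$ to $\lambda_{k+1}$.

Second, $F_a$ is the maximum of at most four convex *options*, according to whether $i$ and $j$ are taken. Each option has the form $F_A+u_i+v_j$. Here $u_i$ is the change due to $i$, and $v_j$ is the change due to $j$ and $B_k$. An impossible option has value $-\infty$. At a given point, all these numbers are obtained in one pass by sorting the blocks.

**Lemma 5.** *$F-F_A\le2M^2\Delta$.*

**Proof.** Fix a point and a term. List the copies block by block, in decreasing order of $g^A$ within each block. Let $t_r$ and $g_r$ be the values of $g^A$ and $g$ at rank $r$, and let $K$ be the last level. Call a maximal interval of ranks with equal weights a plateau.

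If $r\le K$, the copy at rank $r$ belongs to some $U_k$ or to $V_K$. Releasing it shows that $g_r\le t_r+\Delta$.

Now let $r$ lie in the plateau ending at level $k$, and let $r'$ lie in the next plateau. The first copy belongs to $U_k$ or $B_k$, and the second to $V_k$ or $B_k$. So some repair allows replacing $r$ by $r'$ among the first $k$ copies. This gives $t_{r'}\le t_r+\Delta$, and also $g_{r'}\le t_r+\Delta$ if $k=K$.

There are at most $M$ levels. Chaining these inequalities gives $g_{r'}\le t_r+(M+1)\Delta$ whenever $r\le k<r'$ for a level $k$. Therefore
$$\Theta_k(g)\le t_1+\dots+t_k+k(M+1)\Delta.$$
Multiply by $\mu_k$ and sum over all levels and terms, using $\sum k\mu_k\le M$. □

### 2.3. Minimizing with a relative error

**Lemma 6.** *Let $A$ be a state, $E=E_S$ for some set $S$, $\eta>0$, and $\eta'=\eta/(5qM^2)$. Suppose that for any repairs $a_1,\dots,a_q$ and any piece $e$ of $E$, an oracle returns $y\in X$ and $C$ with*
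$$\Phi(y)\le C\le\min_X(\Phi+q\eta'E),\qquad\text{where }\Phi=\sum_lF_{a_l}-q\eta'e.\tag{2}$$
*Then one pass and an expected small number of oracle calls give $y\in X$ and $C\le F^*$. If $A$ is valid, they satisfy $F(y)-C\le\eta E(y)$.*

**Proof.** Fix $e$, and consider the sets
$$Z_a=\{(y,z):F_A(y)+D_a(y)/q-\eta'e(y)\le z\}.$$
They are convex, because $F_A+D_a/q$ is a convex combination of $F_A$ and $F_a$. An oracle answer gives a point $(y,C/q)$ in the $q$ chosen sets. Moreover $C/q\le\min_X(F+\eta'(E-e))$.

The four options give condition (i) of Lemma 2. For (ii), subdivide space first by the comparisons between pieces, and then by the comparisons between criteria. This produces $(ns)^{O(d)}$ cells. On each cell every option is affine, so membership in the sets $Z_a$ is determined by $O(n^2)$ further hyperplanes.

Lemma 2 now gives a point $(y_e,z_e)$ in all the $Z_a$, with $y_e\in X$ and $z_e\le\min_X(F+\eta'(E-e))$. Return the pair $(y,C)$ with least $z_e$. Some $e$ equals $E$ at a minimizer of $F$, so $C\le F^*$. We also have
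$$F_A(y)+\Delta(y)/q\le C+\eta'E(y).$$
If $A$ is valid, (1) and Lemma 5 give $F^*\le F_A(y)+\Delta(y)/(2q)$. Hence $\Delta(y)\le2q\eta'E(y)$, and
$$F(y)-C\le2M^2\Delta(y)+\eta'E(y)\le\eta E(y).\qquad\square$$

**Lemma 7.** *For any state $A$ and any $\eta>0$, one pass gives $y\in X$ and $C\le F^*$. If $A$ is valid, they satisfy $F(y)-C\le\eta E_A(y)$.*

**Proof.** We implement the oracle of Lemma 6 for $E=E_A$. Let $v(x)$ list the basis forms, so that $E=\|v\|$.

In each block, subtract the function $\hat g$ of its first member from all the $g^A$. The differences are convex, positively homogeneous functions of $v$. Thus option $o$ of repair $a$ can be written as $\varphi_{ao}(x)+\psi_{ao}(v(x))$. Here $\varphi_{ao}$ is an affine function plus nonnegative multiples of at most two released criteria. The function $\psi_{ao}$ is convex, positively homogeneous and $P$-Lipschitz, with $P=M(n+s)2^{d+1}$.

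For any numbers $r_{ao}$,
$$F_a\le\max_o(\varphi_{ao}+r_{ao})+\max_o(\psi_{ao}-r_{ao}).\tag{3}$$
Equality holds for $r_{ao}=\min\{\max_{o'}\varphi_{ao'}-\varphi_{ao},\,2PE\}$, since $|\psi_{ao}|\le PE$.

Apply Lemma 3 in the variables $(x,r)$, with $x\in X$ and $0\le r_{ao}\le2P\max_XE$. Take for $\varphi$ the sum of the first maxima in (3), minus $q\eta'e$. Take for $\psi$ the sum of the second maxima, as a function of $(v,r)$. Use accuracy $q\eta'/(2P)$. The choice of $r$ above has $\|(v,r)\|\le2PE$, so the result satisfies (2). Values and subgradients of $\psi$ are computed by sorting. □

### 2.4. Searching with a smaller instance

Let $G\ge F$ be another instance. In the application it will be much smaller than $F$. A *call* is an exact minimization over $X$ of $G$ plus an affine function.

**Lemma 8.** *Let $C\le\min_XG$ be a number accessible only through questions "is $\tau\le C$?", where $\tau\le\min_XG$. One pass and an expected small number of calls and questions give a state $A$ of $F$ such that*
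$$E_A\le R\,(G-C)\quad\text{on }X,$$
*and $A$ is valid if $C\le F^*$. The number $R$ has a small logarithm and does not depend on $C$.*

**Proof.** Put $\gamma'=(d+1)\gamma$. We first show how to *process* a list of affine functions with a parameter $\rho$.

For a function $\ell$, two calls give $\tau=\min_X(G-|\ell|/\rho)$ and a minimizer $y$. Call $\ell$ *large*, with witness $y$, if $\tau\le C$ and $\ell(y)\neq0$. In that case
$$G(y)-C\le|\ell(y)|/\rho.\tag{4}$$
Otherwise $\tau\ge C$, so $|\ell|\le\rho(G-C)$ on $X$, and we call $\ell$ *bounded*.

In one round, draw $4(d+1)$ functions independently and uniformly from the list, and classify them. For each large draw $\ell$, refine the state at $(y,\delta)$ with $\delta=|\ell(y)|/\gamma'$. Then remove from the list every $\ell'$ of either of two kinds:

- $\ell'$ is *hit* if $|\ell'(y)|\ge|\ell(y)|/(d+1)=\gamma\delta$ for some large draw;
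- $\ell'$ is *covered* if it is a combination of the bounded draws with coefficients of total absolute value at most $d+1$.

Coverage is tested by a small linear program. A covered function satisfies $|\ell'|\le(d+1)\rho(G-C)$ on $X$.

Consider one additional independent draw. Among all the large draws, at most $d+1$ are not hit by another draw. Indeed, $d+2$ such draws would give a strictly diagonally dominant matrix $(\ell_i(y_j))$ of order $d+2$, whereas its rank is at most $d+1$. Among the bounded draws, all but a basis of maximum volume are covered by the others. By symmetry, the additional draw survives the round with probability less than $1/2$. The list therefore becomes empty after an expected logarithmic number of rounds.

Now start from the trivial state, and process all differences of two pieces of one maximum with
$$\rho_0=4(d+1)\,n\,(s^2+\lceil\log n\rceil)\,\gamma'/\epsilon.$$
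By Lemma 4(b), every difference of two pieces still retained is at most $R_0(G-C)$ in absolute value, where $R_0=(d+1)\rho_0$.

Number the criteria $1,\dots,n$, and perform stages $h=1,\dots,\lceil\log n\rceil$. In stage $h$, consider each dyadic interval of length $2^h$ and each block meeting both its halves. Choose one member of the block from each half, and list the difference of their functions $\hat g$. Process this list with
$$\rho_h=(2s+1)\gamma'R_{h-1},\qquad\text{and put }R_h=2R_{h-1}+(d+1)\rho_h.$$

We claim that after stage $h$, any two criteria in the same block and the same interval satisfy $|\hat g_i-\hat g_j|\le R_h(G-C)$. By (4), every refinement in stage $h$ has $\delta\ge(2s+1)R_{h-1}(G(y)-C)$. So it deletes no piece, and by induction it separates no two members of a block that lie in the same half. Suppose that two criteria from different halves remain together. Then so do the two chosen members. By Lemma 4(c) their difference was not hit, so it was covered. The triangle inequality proves the claim. Take $R=R_{\lceil\log n\rceil}$.

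Finally, let $C\le F^*$. Every witness has $F(y)-F^*\le G(y)-C\le\gamma'\delta/\rho_0$. Each round removes at least one function, so there are at most $4(d+1)n(s^2+\lceil\log n\rceil)$ refinements. Lemma 4(a) shows that the final state is valid. □

**Lemma 9.** *Suppose that $F\le G\le F+PE$ on $X$, where $E\ge0$ and $P\ge1$. For any $\eta>0$, one pass and an expected small number of calls give $y\in X$ and $C'\le F^*$ with $F(y)-C'\le\eta E(y)$.*

**Proof.** Put $\eta_1=\min\{1,\eta/P\}/(2R)$. We first describe a test for a given number $C\le\min_XG$. Construct $A$ by Lemma 8, and obtain $(y,C')$ from Lemma 7 with accuracy $\eta_1$. There are three cases.

1. If $F(y)-C'>\eta_1E_A(y)$, then $A$ is not valid. Hence $C>F^*$.
2. If $C'\ge C$, then $C\le F^*$.
3. Otherwise
$$F(y)-C'\le\eta_1R\,(G(y)-C)\le\eta_1R\,\big(F(y)-C'+PE(y)\big).\tag{5}$$
This implies $F(y)-C'\le\eta E(y)$, and we stop with the required answer.

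The test thus either finishes the task or decides whether $C\le F^*$. Run the procedure of Lemma 8 for the unknown number $C=F^*$, answering each of its questions by this test. Unless we stop earlier, we obtain a valid state with $E_A\le R(G-F^*)$. Apply Lemma 7 once more. Since $C'\le F^*$, inequality (5) holds again. □

### 2.5. Minimizing the ordered median

**Proof of Theorem 1.** Assign each positive gap to one of the $\sigma$ intervals. For the interval $[t,nt]$, form a term with criteria $tg_i$ and with the assigned gaps divided by $t$. Together with $c$, these terms give an instance $F$ equal to the objective. Its size is at most $n_0$, and we may take $M=n_0^4$.

Find a box containing $Q$ by Clarkson's algorithm [4]. Apply Lemma 2 to the $p$ inequalities, as one family with a singleton first list. The oracle minimizes $F$ over the box and the $q$ chosen inequalities. Every answer has value at most $\min_QF$, so a convex combination of answers that lies in $Q$ is optimal. It remains to minimize instances over polytopes $X$ with a small number of inequalities.

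*The recursion.* Put $b=n_0^{1/L}$. An instance at depth $j$ will have size at most $\bar n=n_0/b^j$. Put
$$m=\lfloor\bar n/(28qdb)\rfloor.$$
We start from the trivial state and work in phases, keeping the state valid. Progress is measured by
$$\Pi(A)=\sum_{\text{blocks }B}|B|\log|B|+(\text{number of retained pieces}),$$
where $|B|$ counts criteria. Initially $\Pi\le\Pi_0=n(s+\log n)$.

Suppose first that $m\ge1$. Use Lemma 1(b) to remove $m$ layers from the forms of $A$, stopping early if no nonzero form remains. Call the removed forms, and the criteria involved in them, *heavy*. Let $S$ be the set of remaining forms, and put $E=E_S$. Apply Lemma 6 with $\eta=\epsilon/(\Gamma\gamma\Pi_0)$, implementing its oracle as follows.

The function $\Psi=\Phi+q\eta'E$ is an instance of size at most $q(2n+2)+1$. Divide the nonheavy criteria of each block of $A$ into maximal consecutive runs. Throughout $\Psi$, replace every $g^A$ belonging to a run by the affine function $\hat g$ of the run's first member. Leave the released copies unchanged. Each criterion changes by at most $(n+s)2^{d+1}E$. Hence the resulting function $\hat\Psi$ satisfies
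$$|\hat\Psi-\Psi|\le PE,\qquad P=qM(n+s)2^{d+1}.$$
Put $G=\hat\Psi+PE$, so that $\Psi\le G\le\Psi+2PE$.

Within each term, merge the members of a run into one criterion with several copies. Absorb terms consisting of a single affine criterion into the affine part. There are at most $h=2(d+1)m$ heavy criteria. Each $F_{a_l}$ is then left with at most $6h+3$ criteria, so $G$ has size at most
$$q(6h+3)+1\le28qdm\le\bar n/b.$$
Apply Lemma 9 to $\Psi$ and $G$ with accuracy $q\eta'$, executing its calls recursively. It returns $C\le\min_X\Psi$ and a point $y$ with $\Phi(y)=\Psi(y)-q\eta'E(y)\le C$. This is (2).

Lemma 6 now gives $y$ with $F(y)-F^*\le\eta E(y)$. If $E(y)=0$, then $y$ is optimal. Otherwise refine $A$ at $(y,\delta)$ with $\delta=E(y)/(\Gamma\gamma)$.

Each of the $m$ layers contains a form of absolute value at least $\gamma\delta$ at $y$. By Lemma 4, this form involves a criterion that loses a piece, or whose block shrinks to at most half its size. A criterion is involved in at most $s^2$ forms. Hence $\Pi$ decreases by at least $\max\{1,m/s^2\}$. There are thus at most $\Pi_0$ refinements. Each adds at most $\epsilon/\Pi_0$ to the probability of disagreement, so the state remains valid.

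If $m=0$, use Lemma 7 in each phase, with $E=E_A$ and the same $\eta$ and $\delta$. There is no recursion, and each refinement decreases $\Pi$ by at least 1. In this case $n<28qdb$.

*The running time.* The case $m=0$ is reached by depth $L-1$. Passing to the next depth replaces $M$ by at most $qM+2$, so $\log M$ remains small. Recursive calls are exact minimizations and inherit no accuracy parameter.

Consequently there is a small $K\ge2$ with the following properties. An instance has at most $Kb$ phases. Each phase has expected cost at most $K\bar n$ outside its recursive calls, and makes at most $K$ such calls in expectation. The expected cost at depth $j$ is therefore at most
$$(K^2b)^j\cdot K^2b\cdot n_0/b^j=K^{2j+2}\,b\,n_0.$$
Summing over $j<L$ proves the theorem. □

### 2.6. Solving the rectilinear ordered median problem

Let $v^1,\dots,v^n\in\mathbb R^d$ be demand points with real weights $w_i\ge0$. The weighted rectilinear distance
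$$g_i(x)=\sum_{j=1}^d\max\{w_i(x_j-v^i_j),\,w_i(v^i_j-x_j)\}$$
is a criterion with $2d$ pieces. So is the weighted $l_\infty$ distance. In both cases, projecting $x$ onto the bounding box of the points increases no distance, so this box can serve as $Q$.

**Corollary 1.** *For nonincreasing nonnegative $\lambda$ and every fixed $\varepsilon>0$, the weighted single facility ordered median problem in $\mathbb R^d$, under the $l_1$ or $l_\infty$ norm, can be solved exactly in expected $d^{O(1/\varepsilon)}(\sigma n)^{1+\varepsilon}$ operations.*

The parameter $\sigma$ is at most the number of distinct positive entries of $\lambda$. If the entries are integers of at most $t$ bits, then $\sigma\le1+t/\log n$. Thus the bound is $d^{O(1/\varepsilon)}n^{1+\varepsilon}$ for the $k$-centrum, for the centdian, and for every nonincreasing sequence of polynomially bounded nonnegative integers. For arbitrary nonincreasing nonnegative real $\lambda$ it is $d^{O(1/\varepsilon)}n^{2+\varepsilon}$.

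## 3. Related problems and extensions

When the $g_i$ are affine, the weights need not be nonnegative. Subtracting $\lambda_n$ from every weight changes the objective by an affine function, which can be included in $c$. This covers the convex rank regression problems of [3], over a polytope of coefficients. Wilcoxon scores have equal gaps, so $\sigma=1$. Ordered weighted sums of absolute residuals are covered directly, since $|a(x)|$ is a criterion.

Three restrictions remain. First, the dependence on $\sigma$ comes from Lemma 4, which needs a common lower bound on the positive gaps within a term. We do not know an almost linear bound with polynomial dependence on $d$ for we real weights spread over many scales. Second, each level of recursion loses a factor polynomial in $ds\log n_0$. For this reason the method does not improve the fixed-dimension bound of [11], a question also raised in [13]. Third, the algorithm is randomized, and its cost is measured in real arithmetic operations. We make no claim about the bit length of the intermediate numbers.
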